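# The Excess Number of Gaussian Measurements for Exact Recovery of Block-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** No method recovers all signals with $k$ nonzero blocks of length $d$ from fewer than $2kd$ linear measurements. We determine how many additional Gaussian measurements mixed $\ell_2/\ell_q$ $(0<q\le1)$ minimization needs. With $m$ blocks and $L=\log(em/k)$, the answer is $q^2kd/2+2qk\sqrt{dL}+2qkL$, up to absolute constant factors and an additive error $d$. Each of the coefficients $1/2$, $2$, $2$ is asymptotically sharp. For fixed $q$ and long blocks, we also find the exact leading constant of the total number of measurements.

## 1. Introduction and Main Results

In multiband sampling, color imaging and related tasks, the nonzero coefficients of a signal occur in groups. To model this, split $\mathbf x\in\mathbb R^N$, $N=md$, into blocks $\mathbf x[1],\dots,\mathbf x[m]$ of length $d$, and call $\mathbf x$ block $k$-sparse if at most $k$ blocks are nonzero. Given $\mathbf y=\Phi\mathbf x$ with $\Phi\in\mathbb R^{M\times N}$, the mixed $\ell_2/\ell_q$ method solves

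$$\min_{\mathbf z}\ \sum_{i=1}^m\|\mathbf z[i]\|^q\quad\text{s.t.}\quad\Phi\mathbf z=\mathbf y,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and $0<q\le1$.

For $q=1$, Gaussian measurement bounds were obtained by Eldar and Mishali [1] and by Stojnic [2]. For general $q$, Han, Wang, Jing and Zhang [3, Theorem 3] gave the sufficient condition

$$M\ge C_1(q)kd+C_2(q)kd\log(m/k),\tag{2}$$

with failure probability at most $1/\binom mk$. Their proof and discussion have $k\log(m/k)$ in the second term.

Better dependence on $q$ is known. For $d=1$, Chartrand and Staneva [4] proved that $O(k+qk\log(m/k))$ measurements suffice, and Foucart, Pajor, Rauhut and Ullrich [5] showed that this order is necessary. The method of [4] was extended to blocks in [6, 7]. These bounds lose a constant factor in the total, so they do not measure the distance to the limit $2kd$. For $d=1$ and proportional dimensions, Wang, Xu and Tang [8] found the exact threshold as $M/N\to1$, and Stojnic [9] gave numerically evaluated sufficient conditions, including the limit $q\to0$. Sun [10] showed that some $q>0$ works for every matrix that is injective on sparse vectors.

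We bound the excess over $2kd$ from both sides, uniformly in $q,k,d,m$. To our knowledge, its order was not known even for $d=1$. Throughout, $k\ge2$, $m\ge3k$, and a Gaussian matrix has independent $N(0,1)$ entries.

**Definition 1.** A matrix $\Phi$ is *$q$-exact* if every block $k$-sparse $\mathbf x$ is the unique solution of (1) with $\mathbf y=\Phi\mathbf x$. Let $M^*$ be the least $M$ for which an $M\times N$ Gaussian matrix is $q$-exact with probability at least $1/2$.

Put $L=\log(em/k)$, $\eta=q(1+L/d)$, and

$$\Delta_1=\tfrac12q^2kd,\qquad\Delta_2=2qk\sqrt{dL},\qquad\Delta_3=2qkL,\qquad\Delta=\Delta_1+\Delta_2+\Delta_3 .$$

Note that $\Delta\le3\eta kd$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties. If*

$$M+1\ge2kd+C\Delta,\tag{3}$$

*then a Gaussian matrix is $q$-exact with probability at least $1-e^{-kL}\ge1-1/\binom mk$. Moreover,*

$$c\Delta-d\le M^*-2kd\le C\Delta.\tag{4}$$

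Thus (2) can be replaced by a bound whose leading term is exactly $2kd$ and whose remainder has the correct order once it exceeds a fixed multiple of $d$. The next theorem identifies the constants.

**Theorem 3.** *Let the parameters vary so that $m/k\to\infty$ and $\eta\to0$, and fix $\varepsilon>0$.*

*(i) If $M\ge2kd+(1+\varepsilon)\Delta$, the probability of $q$-exactness tends to one.*

*(ii) Suppose also that $\Delta/d\to\infty$ and $\Delta_j/\Delta\to1$ for some $j$. If $M\le2kd+(1-\varepsilon)\Delta$, this probability tends to zero.*

The cases $j=1,2,3$ correspond to $L/d\ll q^2$, to $q^2\ll L/d\ll1$, and to $1\ll L/d\ll1/q$.

For exponents that are not small, define

$$\beta=\sup_{z>0}z^{1-q}(2-z)=\frac{(1-q)^{1-q}}{(1-q/2)^{2-q}},\qquad a(q)=\max_{r\ge0}\,(2r-r^2+\beta r^q),\tag{5}$$

with $0^0=1$. Then $1\le\beta\le2$ and $\beta=1+q^2/4+O(q^3)$.

**Theorem 4.** *For $t>0$, a Gaussian matrix is $q$-exact with probability at least $1-e^{-t^2/2}$ if*

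$$M\ge1+\Big(\sqrt{a(q)k}\,\big(\sqrt d+\sqrt{2\log(m/k)}\big)+\sqrt{2k}+t\Big)^2.\tag{6}$$

*If $q$ is fixed, $k\to\infty$, $m/k\to\infty$ and $L/d\to0$, then $M^*=(a(q)+o(1))kd$.*

For $q=1$, the sufficiency of $a(1)=4$ goes back to the long-block analysis in [2].

Section 2 collects the lemmas, and Section 3 proves the theorems. Section 4 evaluates $a(q)$, and Section 5 concludes.

## 2. Fundamental Lemmas

We write $\mathbf g$ for a standard Gaussian vector, $\chi_j$ for a chi variable with $j$ degrees of freedom, and $\xi=\chi_d/\sqrt d$. Recall that $\sqrt{j-1}\le\mathbb E\chi_j\le\sqrt j$. For $|S|=k$, define the closed cone

$$K_S=\Big\{\mathbf h:\sum_{i\notin S}\|\mathbf h[i]\|^q\le\sum_{i\in S}\|\mathbf h[i]\|^q\Big\}.$$

**Lemma 5** (see [5]). *A matrix $\Phi$ is $q$-exact if and only if $\ker\Phi\cap K_S=\{0\}$ for all $S$. Failure persists when rows are deleted or $q$ is increased. Every $q$-exact matrix satisfies $M\ge2kd$ and, with $s=\lfloor k/2\rfloor$,*

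$$M\ge\min\Big\{m,\ \frac{qs}{\log9}\log\frac m{4s}\Big\}.\tag{7}$$

*Proof.* If $0\ne\mathbf h\in\ker\Phi\cap K_S$, then $-\mathbf h_{S^c}$ competes with $\mathbf h_S$ in (1). The converse follows from the $q$-triangle inequality. Deleting rows enlarges the kernel. For monotonicity in $q$, let $S$ index the largest blocks and scale the $k$th largest norm to one, unless it is zero.

If $M<2kd$, some nonzero kernel vector is supported on $2k$ blocks, and it lies in some $K_S$. Finally, (7) is [5, Lemma 2.4], applied to one column from each block. □

From now on $\Phi$ is Gaussian.

**Lemma 6** (Gordon [11]; see also [12]). *Let $T\subset S^{N-1}$ be compact, and let $g_0\sim N(0,1)$, $\chi_M$, $\mathbf g$, $\Phi$ be independent. Then $\min_T\|\Phi\mathbf h\|+g_0$ stochastically dominates $\chi_M-\max_T\langle\mathbf g,\mathbf h\rangle$. Also, for $t>0$,*

$$\mathbb P\Big(\min_T\|\Phi\mathbf h\|\le\mathbb E\chi_M-\mathbb E\max_T\langle\mathbf g,\mathbf h\rangle-t\Big)\le e^{-t^2/2}.$$

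The idea of taking exponential moments in this comparison is Stojnic's [9]. For convex cones, bounds like the next one follow from conic integral geometry [13].

**Lemma 7.** *Let $K\subset\mathbb R^N$ be a closed cone, not necessarily convex. For $\tau>0$ and $\lambda=e^{2\tau}-1$,*

$$\mathbb P(\ker\Phi\cap K\ne\{0\})\le4e^{(N-M-1)\tau}\,\mathbb E\exp\big(-\tfrac\lambda2\operatorname{dist}(\mathbf g,K)^2\big).$$

*Proof.* Call the probability $p$, and let $Z=\max\{\langle\mathbf g,\mathbf h\rangle:\mathbf h\in K,\ \|\mathbf h\|\le1\}$. Lemma 6 gives $pe^{x^2/2}\le\mathbb Ee^{-x\chi_M}\,\mathbb Ee^{xZ}$ for $x\ge0$.

Take $\chi_{M+1}$ and $\chi_M$ independent, and change variables to their difference $t$ and product $w$. The density of the difference is proportional to

$$e^{-t^2/2}\int_0^\infty\Big(1+\frac t{\sqrt{t^2+4w}}\Big)w^{M-1}e^{-w}\,dw.$$

Its even part is therefore the standard normal density, so it is at most twice that density. Hence $\mathbb Ee^{x\chi_{M+1}}\mathbb Ee^{-x\chi_M}\le2e^{x^2/2}$, and

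$$p\,\mathbb Ee^{x\chi_{M+1}}\le2\,\mathbb Ee^{xZ}.$$

Let $\theta=1-e^{-2\tau}$, multiply by $e^{-x^2/(2\theta)}$, and integrate over $x>0$. For $z\ge0$, the integral $\int_0^\infty e^{xz-x^2/(2\theta)}dx$ is between $1/2$ and $1$ times $\sqrt{2\pi\theta}\,e^{\theta z^2/2}$. Thus $pe^{(M+1)\tau}\le4\mathbb Ee^{\theta Z^2/2}$. Now use $Z^2=\|\mathbf g\|^2-\operatorname{dist}(\mathbf g,K)^2$ and rescale the Gaussian integral by $e^\tau$. □

**Lemma 8.** *Let $\tau,\nu>0$, $\lambda=e^{2\tau}-1$, $0<v<\lambda$, and suppose $w=v/(1-v/\lambda)<1$. Assume that, for some $b$,*

$$\beta\nu r^q\le b+\tfrac12vdr^2\quad(r\ge0),\qquad e^{d\tau}\,\mathbb Ee^{-\min\{\lambda d\xi^2/2,\ \nu\xi^q\}}\le1+e^{-L}.\tag{8}$$

*Then $\Phi$ fails to be $q$-exact with probability at most $4e^{kQ-(M+1)\tau}$, where*

$$Q=L+1+d\tau+b-\tfrac d2\log(1-w).$$

*Proof.* For $\mathbf h\in K_S$, put $r_i=\|\mathbf h[i]\|/\sqrt d$ and $\xi_i=\|\mathbf g[i]\|/\sqrt d$. Then

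$$\tfrac\lambda2\|\mathbf g-\mathbf h\|^2\ge\sum_{i\notin S}\Big[\tfrac{\lambda d}2(\xi_i-r_i)^2+\beta\nu r_i^q\Big]+\sum_{i\in S}\Big[\tfrac{\lambda d}2(\xi_i-r_i)^2-\beta\nu r_i^q\Big].$$

By (5), $(1-z)^2+\beta z^q\ge1$ for $z\ge0$. Taking $z=r_i/\xi_i$ shows that each term of the first sum is at least $\min\{\lambda d\xi_i^2/2,\nu\xi_i^q\}$. By (8) and minimization over $r_i$, each term of the second sum is at least $-b-wd\xi_i^2/2$.

Lemma 7 now bounds the probability for one set $S$ by

$$4e^{-(M+1)\tau}(1+e^{-L})^{m}\big(e^{d\tau+b}(1-w)^{-d/2}\big)^k.$$

Sum over $S$, using $\binom mk\le e^{kL}$ and $me^{-L}\le k$. □

The remaining lemmas produce kernel vectors in $K_S$. Split $n=n_1+n_2$ blocks into a first group of $n_1\ge k$ blocks and a second group of $n_2$ blocks. For $\mathbf h=(\mathbf h_1,\mathbf h_2)\in\mathbb R^{nd}$ with both parts nonzero, call $\mathbf h_j/\|\mathbf h_j\|$ its *directions*, $\alpha_j=\|\mathbf h_j\|/\sqrt{n_j}$ its *levels*, and $\rho(\mathbf h)=\alpha_2/\alpha_1$ its *ratio*.

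**Lemma 9.** *Given $\varepsilon,\gamma\in(0,1)$, there are $A,\delta>0$, depending only on $\varepsilon,\gamma$, and a set $\mathcal G$ of pairs of directions, of uniform measure at least $1-\varepsilon$, such that every $\mathbf h$ with directions in $\mathcal G$ has the following properties.*

*(a) We have $\mathbf h\in K_{\{1,\dots,k\}}$ whenever $\rho=\rho(\mathbf h)\le1$ satisfies*

$$n_2(1-\rho^q)\ge n-2k+Aq\sqrt{n/d}.\tag{9}$$

*(b) At most $\gamma n/4$ blocks have norm less than $\delta$ times the level of their group.*

*Proof.* Represent the directions as $\mathbf g_j/\|\mathbf g_j\|$. Block $i$ of group $j$ then has norm $\alpha_j\xi_i/\zeta_j$, where $\zeta_j=\|\mathbf g_j\|/\sqrt{n_jd}$.

We have $\mathbb E\log^2\xi+\mathbb E(\xi-1)^2=O(1/d)$ and $|x^q-1|\le q(|\log x|+|x-1|)$. Thus $\mathbb E(\xi^q-1)^2=O(q^2/d)$, and $\mu=\mathbb E\xi^q\ge e^{q\mathbb E\log\xi}$ is bounded below by an absolute constant. The same estimates hold for $\zeta_j$, with $n_jd$ in place of $d$.

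Let $\sigma_i=-1$ for $i\le k$ and $\sigma_i=1$ otherwise. Summing over group $j$,

$$\sum\sigma_i\big[(\xi_i/\zeta_j)^q-\mu\big]=\zeta_j^{-q}\Big[\sum\sigma_i(\xi_i^q-\mu)+\mu(1-\zeta_j^q)\sum\sigma_i\Big].$$

By Chebyshev's inequality, with probability at least $1-\varepsilon/2$, we have $\log\zeta_j=O_\varepsilon(1)$ and this sum is $O_\varepsilon(q\sqrt{n/d})$, for both groups. For $\rho\le1$ it follows that

$$\alpha_1^{-q}\sum_{i=1}^n\sigma_i\|\mathbf h[i]\|^q=\mu(n_1-2k+n_2\rho^q)+O_\varepsilon\big(q\sqrt{n/d}\big),$$

which gives (a). Part (b) follows from $\mathbb P(\xi<x)=O(1/\log^2x)$ for $x<1$ and Markov's inequality. □

The value $\sin^2(\varphi+\psi)$ below is the upper edge of Wachter's law [14]. We need an estimate that is uniform as $\psi\to0$, and obtain it from a bidiagonalization in the manner of [15].

**Lemma 10.** *For every $\varepsilon>0$ there is $D_0$ with the following property. Let $V\subset\mathbb R^D$ be a fixed subspace and $W$ a uniformly random one, of dimensions $D\sin^2\varphi$ and $D\sin^2\psi$, where $0<\varphi,\psi<\pi/2$. If both dimensions and both codimensions are at least $D_0$, then with probability at least $1-\varepsilon$,*

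$$\max_{\mathbf h\in W,\ \|\mathbf h\|=1}\|P_V\mathbf h\|^2\ge\sin^2(\varphi+\psi)-\varepsilon\sin\psi.$$

*Proof.* We may take $V$ uniform and independent of $W$. Let $R=\lceil2/\varepsilon\rceil$, and let $\mathbf f_1$ be a uniform unit vector in $W$. For $j\le R+1$, define acute angles and unit vectors $\mathbf a_j\in V$, $\mathbf b_j\in V^\perp$, $\mathbf e_j\in W$, $\mathbf c_j\in W^\perp$ recursively by

$$\begin{aligned}\mathbf f_j&=\sin\varphi_j\,\mathbf a_j+\cos\varphi_j\,\mathbf b_j,&\mathbf f_j'&:=\cos\varphi_j\,\mathbf a_j-\sin\varphi_j\,\mathbf b_j,\\ \mathbf f_j'&=\sin\psi_j\,\mathbf e_j+\cos\psi_j\,\mathbf c_j,&\mathbf f_{j+1}&:=\cos\psi_j\,\mathbf e_j-\sin\psi_j\,\mathbf c_j.\end{aligned}$$

By induction, $\mathbf f_1,\mathbf f_1',\mathbf f_2,\dots$ are orthonormal, the vectors preceding $\mathbf f_j$ span a $P_V$-invariant subspace, and those preceding $\mathbf f_j'$ span a $P_W$-invariant subspace. Given the earlier steps, the part of $V$ (respectively $W$) orthogonal to that span is uniformly distributed in its orthogonal complement.

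Hence $\tan\varphi_j$ is distributed as a ratio of independent chi variables whose degrees of freedom differ from $\dim V$ and $\operatorname{codim}V$ by at most $j$. The same holds for $\psi_j$ and $W$. So, with probability at least $1-\varepsilon$, all the angles are within $O_\varepsilon(D^{-1/2})$ of $\varphi$ and $\psi$, respectively.

The only nonzero inner products between the orthonormal systems $(\mathbf e_j)$ and $(\mathbf a_j)$ are $\langle\mathbf e_j,\mathbf a_j\rangle=\sin\psi_j\cos\varphi_j$ and $\langle\mathbf e_j,\mathbf a_{j+1}\rangle=\cos\psi_j\sin\varphi_{j+1}$. For $\mathbf h=R^{-1/2}\sum_{j\le R}\mathbf e_j$ this gives

$$\|P_V\mathbf h\|^2\ge\sum_{j\le R+1}\langle\mathbf h,\mathbf a_j\rangle^2\ge\sin^2(\varphi+\psi)-\frac{\sin\psi}R-O_\varepsilon(D^{-1/2}).$$

Finally, $D^{-1/2}\le\sin\psi/\sqrt{D_0}$. □

To exploit the choice of support, we need the joint law of two kernel vectors.

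**Lemma 11.** *Let $M=D-1$, and let $J,J'$ be sets of $D$ columns with $|J\setminus J'|=D'\ge1$. Let $\mathbf h,\mathbf h'$ be the unit kernel vectors supported on $J,J'$, with independent random signs. Relative to the product of the uniform measures, their joint density is*

$$\frac{\mathbb E\chi_D}{\mathbb E\chi_{D'}}\,\|\mathbf h_{J\setminus J'}\|\,\|\mathbf h'_{J'\setminus J}\|\,\big(1-\langle\mathbf h,\mathbf h'\rangle^2\big)^{-(D+1)/2}.\tag{10}$$

*Proof.* The kernel on $J\cup J'$ has the law of the range of a Gaussian matrix $\Gamma$ with $D'+1$ columns. Let $\Gamma_1,\Gamma_0,\Gamma_2$ be its rows on $J\setminus J'$, $J\cap J'$, $J'\setminus J$. Let $\mathbf z,\mathbf z'$ be randomly signed unit vectors spanning $\ker\Gamma_2,\ker\Gamma_1$. They are independent and uniform, and $\mathbf h,\mathbf h'$ are the normalizations of $\Gamma\mathbf z,\Gamma\mathbf z'$. Put $t=\langle\mathbf z,\mathbf z'\rangle$ and $\sigma=\sqrt{1-t^2}$. The density of $t$ is

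$$\pi_{D'}(t)=(2\pi)^{-1/2}(\mathbb E\chi_{D'})\,\sigma^{D'-2}.$$

Condition on $\mathbf z,\mathbf z'$. The three row blocks remain independent. By invariance, $\Gamma_1\mathbf z/\sigma$ is rotationally symmetric, with a law that does not depend on $\mathbf z,\mathbf z'$. Unconditionally, $\Gamma_1\mathbf z$ is standard Gaussian and $\sigma^2\sim\mathrm{Beta}(D'/2,1/2)$. Comparing moments gives $\|\Gamma_1\mathbf z\|/\sigma\sim\chi_{D'+1}$. The same applies to $\Gamma_2\mathbf z'$, while $\Gamma_0\mathbf z,\Gamma_0\mathbf z'$ are Gaussian with correlation $t$.

Therefore $(\mathbf G,\mathbf G')=(\Gamma\mathbf z,\Gamma\mathbf z')/\sigma$ has conditional density

$$(\mathbb E\chi_{D'})^{-2}\,\sigma^{D-D'}\,\|\mathbf G_{J\setminus J'}\|\,\|\mathbf G'_{J'\setminus J}\|\,e^{t\langle\mathbf G,\mathbf G'\rangle}$$

relative to independent standard Gaussian vectors on $J$ and $J'$. Integrate over $t$ and the two radii. This gives (10) with its last factor replaced by $\mathbb E\exp(\tilde t\chi\chi'\langle\mathbf h,\mathbf h'\rangle)$, where $\tilde t\sim\pi_D$ and $\chi,\chi'\sim\chi_{D+1}$ are independent. Since $\tilde t\chi$ is standard normal, this expectation is $(1-\langle\mathbf h,\mathbf h'\rangle^2)^{-(D+1)/2}$. □

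**Lemma 12.** *For all $\varepsilon,\gamma\in(0,1)$ there are $\kappa\in(0,\gamma/4]$, $A$ and $n_0$ with the following property. Let $n_1,n_2\ge n_0$ and $M=nd-1$. Let $\mathcal F$ be a family of $n$-subsets of $\{1,\dots,m\}$ with $|I\setminus I'|\ge\gamma n$ for distinct members. Let $Y\subset(0,1]$ be an interval whose points $\rho$ satisfy (9) and*

$$n_2(1-\rho^2)\le\kappa n.\tag{11}$$

*Put $p=\mathbb P(\rho(\mathbf U)\in Y)$, with $\mathbf U$ uniform on $S^{nd-1}$. Then $\Phi$ is $q$-exact with probability at most $\varepsilon+2/(p|\mathcal F|)$.*

*Proof.* Put $D=nd$, and apply Lemma 9 with $\varepsilon/4$ and $\gamma$. Let $B_I$ be the event that the randomly signed unit kernel vector on the blocks $I$ has ratio in $Y$ and directions in $\mathcal G$. This vector is uniform, so $\mathbb P(B_I)\ge(1-\varepsilon/4)p$. Each $B_I$ implies failure.

For a unit vector with ratio in $Y$, (11) gives $1\le n\alpha_1^2\le1/(1-\kappa)$. It also shows that either $\rho\ge1/2$ or $n_2\le\gamma n/2$. By Lemma 9(b), on $B_I$ any $\gamma n$ blocks include at least $\gamma n/4$ of norm at least $\delta/(2\sqrt n)$. Fix a vector $\mathbf h$ allowed by $B_I$, and fix $I'\ne I$. The restriction $\mathbf z$ of $\mathbf h$ to $I\cap I'$ then satisfies

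$$\|\mathbf z\|^2\le1-\gamma\delta^2/16.\tag{12}$$

Let $\mathbf h'$ be uniform on the unit sphere of the blocks $I'$, conditioned on a given ratio in $Y$. We claim that for convex $F$ with values in $[0,\infty]$,

$$\mathbb EF(\mathbf h')\le\mathbb EF(\Lambda\mathbf U),\qquad\Lambda=\big[(1-\kappa)(1-1/n_0)\big]^{-1/2}.\tag{13}$$

Indeed, for independent uniform directions $\mathbf u_1,\mathbf u_2$, the function $\mathbb EF(t_1\mathbf u_1,t_2\mathbf u_2)$ is convex and even in each $t_j$, hence nondecreasing in each $t_j\ge0$. Moreover,

$$\|\mathbf h_j'\|\le\Lambda\sqrt{(n_jd-1)/D}\le\Lambda\,\mathbb E\|\mathbf U_j\|.$$

Jensen's inequality gives (13).

Expanding in a power series shows that $\mathbb E(1-\langle\mathbf v,\mathbf U\rangle^2)^{-D/2}=(1-\|\mathbf v\|^2)^{-1/2}$ for $\|\mathbf v\|<1$. Now average (10) over $\mathbf h'$. Apply Hölder's inequality with conjugate exponents $s,s'$, then (13), then $(1-x)^r\ge1-rx$ with $r=s(1+1/D)$. The average is at most

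$$\Lambda\,\frac{(\mathbb E\chi_{D'}^{s'})^{1/s'}}{\mathbb E\chi_{D'}}\left(\frac{1-\|\mathbf z\|^2}{1-s\Lambda^2(1+1/D)\|\mathbf z\|^2}\right)^{1/2},\qquad D'=d|I\setminus I'|\ge\gamma n.$$

By (12), this is at most $1+\varepsilon/4$ if we choose $s-1$ and $\kappa$ small and then $n_0$ large. Hence

$$\mathbb P(B_I\cap B_{I'})\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\mathbb P(B_I)^2.$$

Chebyshev's inequality for $\sum_I\mathbf 1_{B_I}$ completes the proof. □

## 3. Proofs of Theorems

*Proof of Theorems 2 and 3.*

**Step 1: sufficiency for small $\eta$.** Let $\eta\le\eta_0$, a small absolute constant. In Lemma 8 take

$$s=2\sqrt{L/d},\qquad u=\frac s{1+s},\qquad\nu=\frac{ud}q,\qquad v=\beta u,\qquad b=\beta\nu-\frac{vd}2.$$

The first condition in (8) follows from $r^q\le1-q/2+qr^2/2$.

Put $f=u+(1-u)\log(1-u)\in[0,u^2]$. Since $(\log\Gamma)'(x)\ge\log x-1/x$,

$$\log\mathbb E\xi^{-ud}=\log\frac{(d/2)^{ud/2}\,\Gamma((1-u)d/2)}{\Gamma(d/2)}\le\frac{df}2+\log(1+s).$$

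Define $\tau$ by

$$d\tau=\nu-df/2-\log(1+s)-L.$$

As $\log(1+s)\le2\sqrt L$ and $qL/(ud)\le2\eta$, we have $\tau=(1-O(\eta))u/q>0$. The second condition in (8) follows from $\mathbb Ee^{-\lambda d\xi^2/2}=e^{-d\tau}$ and $e^{-\nu\xi^q}\le e^{-\nu}\xi^{-ud}$.

Since $\lambda\ge2\tau$, we have $v/\lambda\le(1+O(\eta))q/2$. Together with $qs\le\eta$, this gives

$$w=(1+O(q))u,\qquad w-v\le(1+O(\eta))\frac{qu}2,\qquad1-w=(1-O(\eta))(1-u)>0.$$

Let $\Psi(x)=-x-\log(1-x)$, so that $\Psi'(x)=x/(1-x)$. Then $\Psi(w)\le\Psi(u)+O(qus)$, and $f+\Psi(u)=u\log(1+s)\le us$. Consequently,

$$\begin{aligned}Q&=2d\tau+2L+1+\log(1+s)+(\beta-1)\nu+\tfrac d2\big(f+\Psi(w)+w-v\big)\\&\le2d\tau+3\sqrt L+(1+O(\eta))\big[2L+\tfrac12ud(q+s)\big].\end{aligned}$$

The bracket equals $u\Delta/(qk)$. In particular, $q/u\le\Delta/(2kL)$. By Lemma 8, the failure probability is at most $4e^{-t}$ whenever $t\ge0$ and

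$$M+1\ge2kd+(1+C_0\eta)\Big(1+\frac{3k\sqrt L+t}{2kL}\Big)\Delta,\tag{14}$$

where $C_0$ is absolute. Taking $t=k\sqrt L$ proves Theorem 3(i). Taking $t=3kL$ proves that (3) suffices when $\eta\le\eta_0$.

**Step 2: sufficiency for $\eta>\eta_0$.** Take $\tau=1/q$, $B=d/q+L$ and $\nu=B(\lambda d/(2B))^{q/2}$. Then

$$\min\{\lambda d\xi^2/2,\nu\xi^q\}\ge\min\{\lambda d\xi^2/2,B\},$$

which gives the second condition in (8). With $z=dr^2/(2B)$,

$$\beta\nu r^q\le2eBz^{q/2}\le2eB\max\{1,\sqrt z\}\le30B+Bz/4.$$

So we may take $b=30B$ and $v=1/4$. Then $w\le1/2$ and $Q\le33B$. The failure probability is thus at most $e^{-kL}$ when $M+1\ge36k(d+qL)$.

Since $\eta>\eta_0$, either $q>\eta_0/2$ or $qL/d>\eta_0/2$. In both cases $k(d+qL)=O(\Delta)$. This proves that (3) suffices in general, and the upper bound in (4) follows.

**Step 3: necessity of $\Delta_1$.** Consider a sequence with $q\to0$ and $q^2k\to\infty$. Fix a small $\varepsilon>0$ and put

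$$n_1=k,\qquad n=2k+\lfloor(1-3\varepsilon)q^2k\rfloor,\qquad M=nd-\lceil q^2kd/2\rceil.$$

Let $V$ be the span of the first $k$ blocks, and let $W$ be the kernel on the first $n$ blocks. Choose a maximizer $\mathbf h$ in Lemma 10 uniformly, and write $\|P_V\mathbf h\|=\sin\omega$. By invariance under rotations of $V$ and $V^\perp$, its directions are independent and uniform. Its ratio is

$$\rho(\mathbf h)=\tan\varphi/\tan\omega.\tag{15}$$

Here $\varphi\to\pi/4$ and $\psi\sim q/2$. Lemma 10 gives $\omega\ge\varphi+(1-2\varepsilon)\psi$ with probability tending to one. Since $(\log\tan)'\ge2$, we obtain

$$n_2(1-\rho^q)\ge(1-2\varepsilon-o(1))q^2k.$$

As $q\sqrt{n/d}=o(q^2k)$, condition (9) eventually holds for every fixed $A$. By Lemma 9, recovery fails with probability tending to one at $M=2kd+(1-6\varepsilon-o(1))\Delta_1$, and hence at every smaller $M$.

**Step 4: necessity of $\Delta_2$ and $\Delta_3$.** Consider a sequence with $\eta\to0$, and let $X\le\Delta$ satisfy $X/d\to\infty$. Then $k\to\infty$. Put $n=2k+\lceil(X+1)/d\rceil$, so that $n\sim2k$ and $nd-1\ge2kd+X$. Fix $\varepsilon\in(0,1)$ and $0<\gamma\le1/100$, and take $\kappa,A$ from Lemma 12.

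For a given $n$-set $I$, at most $(e/\gamma)^{\gamma n}(em/(\gamma n))^{\gamma n}$ sets $I'$ of the same size have $|I\setminus I'|<\gamma n$. The greedy Gilbert–Varshamov construction therefore gives a family as in Lemma 12 with

$$\log|\mathcal F|\ge H:=n\big[(1-\gamma)\log(m/n)-2\gamma\log(e/\gamma)\big].$$

Since $m\ge3k$, eventually $kL/4\le H\le3kL$. If $m/k\to\infty$, then $H\sim2(1-\gamma)kL$.

Let $n_2$ be $\lfloor\kappa n\rfloor$ or $\lfloor n/2\rfloor$. The variable $\rho(\mathbf U)^2$ has the $F$ distribution with parameters $n_2d,n_1d$. Hence $-\log\rho(\mathbf U)$ has density $f_0e^{-d\,\Theta(x)}$, where

$$\Theta(x)=n_2x+\frac n2\log\frac{n_1+n_2e^{-2x}}n.$$

We have $\Theta(0)=\Theta'(0)=0$ and $0\le\Theta''\le n/2$. Thus $f_0$ is the maximum of the density, and $\Theta(x)\le\min\{nx^2/4,n_2x\}$ for $x\ge0$. The variance of $\log\rho(\mathbf U)$ is $O(1/(n_2d))$, so $f_0\ge c_0\sqrt{n_2d}$ with $c_0>0$ absolute. Set

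$$x_0=(1-\gamma)\max\Big\{2\sqrt{\frac H{nd}},\ \frac H{n_2d}\Big\},\qquad Y=\big[e^{-x_0},e^{-(1-\gamma)x_0}\big].$$

On $[0,x_0]$ we have $d\,\Theta(x)\le(1-\gamma)H$, so

$$p|\mathcal F|\ge c_0\gamma x_0\sqrt{n_2d}\,e^{\gamma H}\to\infty.$$

Next, $qx_0=O_\kappa(\eta)\to0$, so $1-\rho^q\ge(1-\gamma-o(1))qx_0$ on $Y$. Also $\sqrt{n/d}=o(n_2x_0)$, because $H\to\infty$. Hence (9) eventually holds on $Y$ provided that

$$X\le(1-3\gamma)\,q\max\big\{2n_2\sqrt{dH/n},\ H\big\}.\tag{16}$$

Condition (11) holds automatically if $n_2=\lfloor\kappa n\rfloor$. It also holds eventually if $L/d\to0$, since then $x_0\to0$. In either case, Lemma 12 shows that under (16) the probability of $q$-exactness is at most $\varepsilon+o(1)$ for $M\le2kd+X$. We use three choices.

- With $\varepsilon=1/4$, $\gamma=1/100$ and $n_2=\lfloor\kappa n\rfloor$, (16) allows $X=c_1(\Delta_2+\Delta_3)$ for an absolute $c_1>0$.
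- If $m/k\to\infty$, then $n_2=\lfloor\kappa n\rfloor$ allows $X=(1-5\gamma)\Delta_3$.
- If $m/k\to\infty$ and $L/d\to0$, then $n_2=\lfloor n/2\rfloor$ allows $X=(1-5\gamma)\Delta_2$.

In the last two choices, $\varepsilon$ and $\gamma$ are arbitrarily small. Together with Step 3, they prove Theorem 3(ii).

**Step 5: the lower bound in (4).** One of $\Delta_1$ and $\Delta_2+\Delta_3$ is at least $\Delta/2$. So Step 3 and the first choice in Step 4 give an absolute $c_2>0$ such that $M^*-2kd\ge c_2\Delta$ eventually along every sequence with $\eta\to0$ and $\Delta/d\to\infty$.

It follows that there are absolute $\eta_1\in(0,1]$ and $K$ such that this inequality holds whenever $\eta\le\eta_1$ and $\Delta\ge Kd$; otherwise the counterexamples would form such a sequence. If $\Delta<Kd$, then $M^*-2kd\ge0>\Delta/K-d$. This proves (4) for $\eta\le\eta_1$.

If $qL\le40d$, apply this result to the exponent $q\eta_1/41$. This reduces $\Delta$ by at most an absolute factor, and by Lemma 5 it does not increase $M^*$.

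If $qL>40d$, then $L>40$, and (7) gives $M^*\ge qkL/10$. Here $2kd<qkL/20$ and $\Delta\le5qkL$, so $M^*-2kd\ge\Delta/100$. □

*Proof of Theorem 4.* Write $a=a(q)$. For $\mathbf h\in K_S$ with block norms $r_i$, (5) gives

$$\sum_i(2r_i-r_i^2)\le\sum_{i\in S}(2r_i-r_i^2)+\beta\sum_{i\notin S}r_i^q\le ak.$$

Optimizing over multiples of $\mathbf h$ yields $\sum_ir_i\le\sqrt{ak}\,\|\mathbf h\|$.

Let $t_0=\sqrt d+\sqrt{2\log(m/k)}$. Every unit vector in $\bigcup_SK_S$ satisfies

$$\langle\mathbf g,\mathbf h\rangle\le t_0\sqrt{ak}+\Big(\sum_i(\|\mathbf g[i]\|-t_0)_+^2\Big)^{1/2}.$$

Gaussian concentration gives $\mathbb E(\chi_d-t_0)_+^2\le2k/m$. Lemma 6 now shows that (6) suffices.

For the lower bound, fix $0<\varepsilon<1/9$. Let $r$ attain the maximum in (5); differentiation shows that $1<r\le2$. Choose $z\in(0,1]$ with $z^{1-q}(2-z)\ge(1-\varepsilon)\beta$. Put

$$n_1=k,\qquad n_2=\lfloor(1-\varepsilon)k(r/z)^q\rfloor,\qquad M=\lfloor(a-9\varepsilon)kd\rfloor.$$

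Eventually $n\le m$. Use the notation of Step 3, and define the acute angle $\omega_0$ by $\tan\omega_0=(r/z)\tan\varphi$. Then

$$n\cos^2(\omega_0-\varphi)=\frac{(kr+n_2z)^2}{kr^2+n_2z^2}\ge k(2r-r^2)+n_2(2z-z^2)\ge(a-8\varepsilon)k-1.$$

On the other hand, $n\cos^2\psi=M/d$, $n\sin^2\varphi=k$ and $a\ge2$. The three angles therefore converge to limits that satisfy $\omega_0<\varphi+\psi<\pi/2$.

By Lemma 10 and (15), $\rho(\mathbf h)\le z/r$ with probability tending to one. Then $n_2(1-\rho^q)\ge n-2k+\varepsilon k$, and Lemma 9 shows that recovery fails with probability tending to one. Let $\varepsilon\to0$. □

**Remark 13.** By (3), exactly $2kd$ Gaussian measurements suffice when

$$q\le\frac{c'}{k(L+\sqrt{dL})},$$

with $c'>0$ absolute. By (4), $M^*=2kd$ forces $q=O(d/(kL))$. For bounded $d$, and in particular for ordinary sparse vectors, the largest exponent that works with the minimal number of measurements thus has order $1/(k\log(em/k))$. This makes the existence result of [10] quantitative for Gaussian matrices.

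## 4. Numerical Illustration

The table evaluates (5) at the four exponents tested in [3]. The entries are values of the formula, not simulation results.

| $q$ | 0.1 | 0.5 | 0.7 | 1 |
|---|---|---|---|---|
| $\beta$ | 1.003 | 1.089 | 1.220 | 2 |
| $a(q)$ | 2.005 | 2.155 | 2.384 | 4 |

For long blocks, the convex method needs twice the minimum $2kd$, whereas $q=1/2$ needs less than $8\%$ more than the minimum. The expansion $a(q)=2+q^2/2+O(q^3)$ agrees with the term $\Delta_1$ in Theorem 3.

## 5. Conclusion

Mixed $\ell_2/\ell_q$ minimization needs $2kd+\Theta(q^2kd+qk\sqrt{dL}+qkL)$ Gaussian measurements, up to an additive error of one block. We found the exact coefficient of each term in the regime where it dominates and $\eta\to0$, and the exact long-block threshold for every $q$. The results concern the global minimizer of (1) and do not provide an algorithm for finding it. We have not determined the exact constant when two terms of $\Delta$ are comparable, or the order of the excess when $\Delta$ is small compared with $d$.
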